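# Optimal join size estimation under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each row of two tables belongs to a different user, and a server must estimate the size of their equi-join under ε-local differential privacy (LDP). We determine the optimal worst-case error up to absolute constants, in terms of the table sizes $n_A,n_B$, the domain size, ε and the failure probability δ. The result covers every ε up to $\ln n-O(\ln\ln(n/\delta))$, where $n=\min\{n_A,n_B\}$. For large domains and $\epsilon\ge1$, the optimal error is $n_An_B\sqrt{\ln(1/\delta)/n}$ times $e^{-\epsilon/4}$ in one round, and times $e^{-2\epsilon/5}$ with interaction. Two rounds attain the second rate, and further rounds do not help. The one-round bound extends to all natural joins, including cyclic ones.

## I. Introduction

The join size of tables $A$ and $B$ is the inner product $J=\sum_x f_A(x)f_B(x)$ of their frequency vectors. It guides query planning and measures how much two data sources overlap. If the join values are sensitive and the server is untrusted, every user must randomize their value before reporting it. Throughout, the *error* of an estimate $\hat J$ means $|\hat J-J|/(n_An_B)$.

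Zhang, Liu and Yin [1] proposed LDPJoinSketch for this problem. Put $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$. For a sketch with $k=4\log(1/\delta)$ rows and $m$ columns, their main theorem (Theorem 5 there) states that, with probability $1-\delta$,
$$|\hat J-J|\le \frac4{\sqrt m}\Big(n_A+\frac{kc_\epsilon^2-1}2\Big)\Big(n_B+\frac{kc_\epsilon^2-1}2\Big).$$
They also give a two-phase variant, LDPJoinSketch+, without an error bound.

The displayed bound needs a restriction on $m$. It tends to zero as $m\to\infty$, which Theorem 1 below rules out for every private protocol. (Lemma 3 of [1] charges a counter only for the noise of users hashed to it, whereas every report in a row reaches every counter of that row.) Finding the true optimum raises two challenges.

**Challenge I: the tables are fixed, so sampling is expensive.** Splitting users among rows and taking a median adds error of order $n^{-1/2}$, however large ε is. Large budgets are of practical interest: the experiments of [1] mostly use $\epsilon=4$ or $10$.

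**Challenge II: a report must be both reliable and informative.** A report with $K$ possible symbols is corrupted with probability about $Ke^{-\epsilon}$. A report with few symbols confuses different join values.

**Main idea.** For Challenge I, we pool all users in one row and shrink every counter by a threshold. For Challenge II, a small pilot estimates the frequencies. Every remaining user then reports a block of values that have similar frequency *in the other table*, together with one sign. Since frequencies sum to one, $O(K)$ blocks determine a frequency to within $K^{-2}$. Balancing $K^{-4}$ against $Ke^{-\epsilon}$ gives the exponent $2/5$.

Let $d\ge2$ be the domain size, and put
$$L=\ln\tfrac1\delta,\qquad \Lambda=\ln\tfrac n\delta,\qquad K_1=\min\{d,e^{\epsilon/2}\},\qquad K_2=\min\{d,e^{\epsilon/5}\},$$
$$\rho(K)=\min\Big\{1,\;c_\epsilon\sqrt{\frac{KL}{e^\epsilon n}}\Big\}.$$
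The *optimal error* of a class of protocols is the least error that one of them guarantees, with probability $1-\delta$, on every pair of tables.

**Theorem 1.** There is an absolute constant $C_0$ such that the following hold for all $\epsilon>0$ and $0<\delta\le1/100$.

- **(a)** If $n\ge C_0Le^\epsilon/K_1$, the optimal error of one-round ε-LDP protocols is $\Theta(\rho(K_1))$.
- **(b)** If $n\ge C_0e^\epsilon\Lambda^{12}$, the optimal error of ε-LDP protocols with arbitrary interaction is $\Theta(\rho(K_2))$. It is attained in two rounds.

In both upper bounds, each user sends one message of $O(1+\epsilon)$ bits.

The contributions are as follows.

- **ThresholdSketch** attains (a). With $O(mL)$ counters, the space of [1], it also improves $1/\sqrt m$ to $1/m$, down to the level $c_\epsilon\sqrt{L/n}$.
- **BlockSketch** attains (b). On large domains it beats every one-round protocol by a factor of order $e^{3\epsilon/20}$.
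- We prove matching lower bounds, and extend (a) on large domains to general multi-way joins, which [1] leaves open.

## II. Related work

**Join size estimation.** Signed sketches for joins go back to AGMS [4] and fast-AGMS [5]. The $1/m$ collision bound for unsigned hashing is that of Count-Min [6]. Skimmed sketches [7] treat frequent values separately, and LDPJoinSketch+ finds them with a private pilot. Grouping values by frequency is the idea of serial histograms [8]. We use all of these ideas, as well as soft thresholding [9].

**Quadratic statistics under LDP.** For tables of equal size, the results of Ghazi et al. [2] give root mean squared error $O(\sqrt{\log d}/(\epsilon\sqrt n))$ in one round. Collision probability is studied for i.i.d. samples in [10]–[13]. In particular, Butucea and Issartel [10] analyze a thresholded estimator, with a logarithmic loss, and a two-step estimator. In that model, sampling alone forces worst-case error $n^{-1/2}$. None of these bounds decays exponentially in ε.

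**Large privacy budgets.** Huang et al. [3] estimate a single frequency with error of order $e^{-\epsilon/4}\sqrt{L/n}$. They also prove a lower bound of order $e^{-\epsilon/2}/\sqrt n$ for counting, which applies to joins. Our Lemma 2 recovers their upper bound through local hashing [14]. For averaging bounded real numbers, the staircase mechanism [15] gives $e^{-\epsilon/3}/\sqrt n$. The exponent $2/5$ lies strictly between $1/3$ and $1/2$ and, to our knowledge, is new.

Canonne and Gentle [16] analyze histograms in this regime. The $e^{-\epsilon/2}$ rate stated in their arXiv version for projective geometry response cannot hold on the instances of our Theorem 5, where about half of the users share one value.

**Lower bounds.** We build on the fact that independent inputs stay independent given the transcript [17], [18]. The factor $\sqrt L$ for small ε appears in [19].

## III. Preliminaries

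### A. Local differential privacy

User $i$ holds $x_i\in D$, where $|D|=d$. Table sizes and table membership are public, and public randomness is available. A protocol exchanges finitely many messages from finite alphabets. It is **ε-LDP** if, for every value of the public randomness, changing one $x_i$ changes the probability of each transcript by a factor of at most $e^\epsilon$. It has *one round* if no message depends on another message.

For fixed public randomness, collecting the messages of each user gives
$$\Pr[\text{transcript }\pi\mid x]=\prod_i\ell_i^\pi(x_i),\qquad \ell_i^\pi(y)\le e^\epsilon\ell_i^\pi(y')\quad(y,y'\in D),\tag{1}$$
for every possible transcript π.

Randomized response $\mathrm{RR}_g$ acts on $g$ symbols. It replaces its input by a uniform symbol with probability $\gamma=g/(e^\epsilon-1+g)\le ge^{-\epsilon}$. Its largest likelihood ratio is $e^\epsilon$. In our protocols each user sends just one output of $\mathrm{RR}_g$, so all of them are ε-LDP.

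### B. Concentration and hashing

We write $X\lesssim Y$ for $X\le CY$ with an absolute constant $C$. Unmarked norms are Euclidean. For upper bounds it suffices to obtain failure probability $O(\delta)$, since rescaling δ changes only constants.

We use Bernstein's inequality [20, Theorem 2.10]. If the $Y_i$ are independent and $\sum_i\mathbb E|Y_i|^r\le\frac12r!\,Vb^{r-2}$ for all integers $r\ge2$, then
$$\Pr\Big[\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>\sqrt{2Vs}+bs\Big]\le2e^{-s}.\tag{2}$$
If $|Y_i|\le M$, one may take $V=\sum_i\mathbb EY_i^2$ and $b=M/3$. The bound also holds for sampling without replacement [21, Theorem 4].

**Lemma 1.** Let $h:D\to[m]$ be uniformly random, and let $p,q$ be the empirical distributions of $h(x_i)$ in $A$ and $B$. With probability $1-\delta$,
$$0\le\langle p,q\rangle-J/(n_An_B)\le1/(\delta m).$$

*Proof.* The difference is the fraction of pairs of rows with unequal values and equal hashes. Its mean is at most $1/m$. Apply Markov's inequality. ∎

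## IV. ThresholdSketch

Set $g=\lceil K_1\rceil$ and
$$t=10c_\epsilon\sqrt{K_1L/(e^\epsilon n)}+2c_\epsilon L/n.$$

### A. Client-side of ThresholdSketch

All users share $h$, and user $i$ has a public map $\phi_i:h(D)\to[g]$. If $d\le e^{\epsilon/2}$, this map is a fixed injection and we set $\nu=0$. Otherwise the maps are independent and uniformly random, and $\nu=1/g$. The user sends
$$y_i=\mathrm{RR}_g(\phi_i(h(x_i))).$$

### B. Server-side of ThresholdSketch

For $j\in h(D)$, let
$$Z_i(j)=\frac{\mathbf 1\{y_i=\phi_i(j)\}-\gamma/g-(1-\gamma)\nu}{(1-\gamma)(1-\nu)},$$
and let $Z_i(j)=0$ for the other $j\in[m]$. The sketches $\tilde p,\tilde q$ are the averages of $Z_i$ over the two tables. With positive parts taken coordinatewise, the output is
$$\hat J=n_An_B\,\big\langle(\tilde p-t)_+,(\tilde q-t)_+\big\rangle.$$

### C. Analysis of estimation error

**Step 1. One counter.**

**Lemma 2.** Fix $h$. If $\tilde p$ is built from $n'$ users with hashed distribution $p$, then for all $j$ and $s>0$,
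$$\Pr\Big[|\tilde p_j-p_j|>10c_\epsilon\sqrt{K_1s/(e^\epsilon n')}+2c_\epsilon s/n'\Big]\le2e^{-s}.$$

*Proof.* By construction, $\mathbb EZ_i(j)=\mathbf 1\{h(x_i)=j\}$. The indicator in $Z_i(j)$ differs from this value with probability at most $\gamma+\nu\le3K_1e^{-\epsilon}$. Since $2\le g\le e^\epsilon+1$, the denominator is at least $1/(4c_\epsilon)$. So the centered variable is bounded by $4c_\epsilon$ and has variance at most $48c_\epsilon^2K_1e^{-\epsilon}$. Apply (2). ∎

**Step 2. Noise above the threshold.** Put $u=(|\tilde p-p|-t)_+$. Lemma 2 gives $\Pr[|\tilde p_j-p_j|>at]\le2e^{-aL}$ for $a\ge1$. Integrating over $a$, and using the definition of $u$,
$$\mathbb Eu_j\le 2\delta t/L\le\delta t,\qquad p-2t-u\le(\tilde p-t)_+\le p+u.\tag{3}$$

**Step 3. Error bound.**

**Theorem 2.** If $t\le1$ and $m\le\lceil1/(\delta t)\rceil$, ThresholdSketch has error at most $1/(\delta m)+8t$ with probability $1-2\delta$.

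*Proof.* Fix $h$, define $v$ for $q$ as $u$ was defined for $p$, and let
$$R=\langle u,q\rangle+\langle p,v\rangle+\langle u,v\rangle.$$
By (3), $\hat J/(n_An_B)\le\langle p,q\rangle+R$. For the other direction, put $p^-=\min\{p,(\tilde p-t)_+\}$ and define $q^-$ likewise. Then
$$\frac{\hat J}{n_An_B}\ge\langle p^-,q^-\rangle\ge\langle p,q\rangle-\langle p-p^-,q\rangle-\langle p,q-q^-\rangle\ge\langle p,q\rangle-4t-R.$$
The vectors $u$ and $v$ are independent, so $\mathbb ER\le2\delta t+m\delta^2t^2\le4\delta t$. Hence $R\le4t$ with probability $1-\delta$. Lemma 1 completes the proof. ∎

Under the hypothesis of Theorem 1(a), the first term of $t$ dominates. Taking $m=\lceil1/(\delta t)\rceil$, or answering $0$ if $t>1$, proves the upper bound in (a).

**Corollary 1.** For every $m$ and $n\ge C_0L$, a one-round protocol with $O(mL)$ counters has error $O(1/m+c_\epsilon\sqrt{L/n})$ with probability $1-\delta$.

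*Proof.* We may assume that $c_\epsilon\sqrt{L/n}$ is below a small constant. Split each table at random into $k=\lceil CL\rceil$ nearly equal groups. On the $r$th pair of groups, run an independent ThresholdSketch with failure parameter $1/100$, the corresponding threshold $t$, and width $\min\{m,\lceil100/t\rceil\}$. Return the median of the normalized estimates.

Let $J_r$ be the normalized join size of the $r$th pair. Given the split, Theorem 2 and a Chernoff bound show that, with probability $1-\delta$, at least 90% of the estimates are within $O(1/m+c_\epsilon\sqrt{L/n})$ of their $J_r$.

Let $F=k^{-1}\sum_r|J_r-J/(n_An_B)|$. Sampling one table at a time writes each difference as two deviations of sample means of numbers in $[0,1]$. Thus $\mathbb EF\lesssim\sqrt{k/n}$. Swapping two users of $A$ changes $F$ by $O(1/n_A)$, and similarly for $B$. The bounded differences inequality for permutations [22] gives $F\lesssim\sqrt{L/n}$ with probability $1-\delta$. At least 90% of the $J_r$ are within $10F$ of $J/(n_An_B)$, so the median has the claimed error. ∎

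## V. BlockSketch

We now prove the upper bound in Theorem 1(b). If $\epsilon<1$ or $d\le e^{\epsilon/5}$, then $K_1\lesssim K_2$ and ThresholdSketch suffices. Otherwise, set
$$K=\lceil e^{\epsilon/5}\rceil,\quad n_0=\Big\lceil\frac n{\Lambda K^{3/2}}\Big\rceil,\quad\theta=\frac{C_1\Lambda}{\sqrt{Kn}},\quad m=\Big\lceil\frac n\delta\Big\rceil,\quad m'=K\Big\lceil\frac1{K\theta\Lambda}\Big\rceil.$$
Here $C_1$ is a large constant and $C_0\ge32C_1^6$. The hypothesis $n\ge C_0e^\epsilon\Lambda^{12}$ gives
$$(\theta\Lambda)^3\le\frac{K^{-4}}n,\qquad\theta\Lambda\le K^{-3},\qquad\frac\Lambda{n_0}\le\frac\Lambda{\sqrt{Kn}},\qquad 1\le m'\theta\Lambda\le2,\tag{4}$$
and $n_0\le2n/(\Lambda K^{3/2})\le n/2$. The target error is $K^{-2}\sqrt{L/n}$.

### A. The framework of BlockSketch

All values are first hashed by $h:D\to[m]$. In this section, $x_i$ denotes the hashed value.

**Round 1.** A uniformly random pilot of $n_0$ users from each table runs the client of Section IV. This yields sketches $\tilde p',\tilde q'$. The server computes
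$$S=\{x:\max(\tilde p'_x,\tilde q'_x)\ge2\theta\},\qquad\hat p=(\tilde p'-\theta)_+\mathbf 1_S,\qquad\hat q=(\tilde q'-\theta)_+\mathbf 1_S.$$
If $\|\hat p\|_1>1$ or $\|\hat q\|_1>1$, it stops and answers $0$. Put $w=\hat p+\hat q$, and note that $w_x\ge\theta$ on $S$.

**Round 2.** The other users report into a sketch indexed by the disjoint union $I=S\sqcup[m']$. Draw uniformly random maps $h':[m]\to[m']$ and $\xi:[m]\to\{\pm1\}$. A value $x$ is represented by the vector
$$\psi(x)=e_x\ \text{ if }x\in S,\qquad\psi(x)=\xi(x)e_{h'(x)}\ \text{ if }x\notin S.$$

### B. Block perturbation

**Lemma 3.** Let $v,w\ge0$ be vectors on $S$ with $\|v\|_1\le1$ and $\|w\|_1\le2$. Then $S$ has a partition into at most $7K$ blocks such that every block β satisfies:

1. $\min_c\sum_{x\in\beta}(v_x-c)^2\le432K^{-4}$;
2. either $|\beta|=1$ or $\sum_{x\in\beta}w_x\le1/K$.

*Proof.* Sort so that $v_1\ge v_2\ge\cdots$. Then $v_i\le1/i$. Make the first $K$ indices singletons. Put $\eta=K^{-4/3}$, and group the other indices by the value of
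$$\big\lfloor(i^{-1/3}+v_i^{1/3})/\eta\big\rfloor.$$
This value is nonincreasing in $i$ and less than $2K$, so we obtain at most $2K$ intervals.

On such an interval $[a,b]$, both $a^{-1/3}-b^{-1/3}$ and $v_a^{1/3}-v_b^{1/3}$ are at most η. If $a^{-1/3}<2\eta$, then $\sum_{i\ge a}v_i^2\le v_a\le8\eta^3$. Otherwise $b\le8a$, and the mean value theorem gives
$$b-a\le3b^{4/3}\eta\le48a^{4/3}\eta,\qquad v_a-v_b\le3a^{-2/3}\eta.$$
Hence $\sum_{i=a}^b(v_i-v_b)^2\le(b-a)(v_a-v_b)^2\le432\eta^3$. This proves property 1, which is preserved when blocks are split.

Next, make every $x$ with $w_x>1/(2K)$ a singleton. Within each block, pack the remaining elements greedily, closing a piece once its weight exceeds $1/(2K)$. These pieces weigh at most $1/K$. At most $4K$ pieces and singletons weigh more than $1/(2K)$, and each of the at most $3K$ old blocks leaves at most one lighter piece. ∎

Table $A$ partitions $S$ by Lemma 3 with $v=\hat q$, and table $B$ does so with $v=\hat p$. Both cut $[m']$ into $K$ equal *light blocks*. A table thus has $N$ blocks, where $K\le N\le8K$.

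User $i$ has an independent public uniform vector $\sigma_i\in\{\pm1\}^I$. Let $\beta_i$ be the block containing the support of $\psi(x_i)$. The user sends
$$(\beta_i',s_i')=\mathrm{RR}_{2N}\big(\beta_i,\langle\sigma_i,\psi(x_i)\rangle\big).$$
The replacement probability satisfies $\gamma\lesssim K^{-4}$ and $1-\gamma\gtrsim1$.

### C. Server-side of BlockSketch

For a block $\beta\subseteq S$, let $a_\beta$ be the uniform distribution on β, and let $P_\beta$ be the orthogonal projection onto the zero-sum vectors supported on β. For a light block, let $a_\beta=0$ and let $P_\beta$ be the coordinate projection onto β. With $\bar a$ the average of $a_\beta$ over the table's blocks, define
$$Z_i=\big(a_{\beta_i'}+s_i'P_{\beta_i'}\sigma_i-\gamma\bar a\big)/(1-\gamma).$$
If the report is not replaced, the first two terms have mean $a_{\beta_i}+P_{\beta_i}\psi(x_i)=\psi(x_i)$. If it is replaced, they have mean $\bar a$. Therefore $\mathbb EZ_i=\psi(x_i)$.

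Let $\tilde p,\tilde q$ be the averages of $Z_i$ over the round-2 users of $A$ and $B$. Viewing $\hat p,\hat q$ as vectors on $I$, the server outputs
$$\hat J=\big\langle n_0\hat p+(n_A-n_0)\tilde p,\ n_0\hat q+(n_B-n_0)\tilde q\big\rangle.$$

### D. Analysis of estimation error

Let $p,p',p''$ be the hashed distributions of all of $A$, of its pilot, and of its other users. Put $\bar p=\sum_xp''_x\psi(x)$. Define $q,q',q'',\bar q$ in the same way. Every statement below has a symmetric version with the tables exchanged. Each step discards an event of probability $O(\delta)$, and union bounds over coordinates use $s=O(\Lambda)$.

**Step 1. The pilot.** By Lemma 2 and (4), all pilot counters have error $O(\sqrt{e^{-\epsilon/2}\Lambda/n_0}+\Lambda/n_0)=O(\Lambda/\sqrt{Kn})$. This is at most θ when $C_1$ is large. Consequently
$$0\le p'-\hat p\le3\theta,\tag{5}$$
and the server does not stop.

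By (2) for the random pilot, $|p'_x-p_x|\lesssim\sqrt{\theta p_x}+\theta$ for all $x$. This implies $p_x\lesssim p'_x+\theta\lesssim\hat p_x+\theta$. Also $|p''_x-p_x|\le|p'_x-p_x|$, because $n_0\le n_A/2$. Combining these facts with (5),
$$p''_x\lesssim w_x\ \text{ and }\ (p''_x-\hat p_x)^2\lesssim\theta w_x\quad(x\in S),\qquad p''_x\lesssim\theta\quad(x\notin S).\tag{6}$$
Fix such an outcome of round 1.

**Step 2. The second hash.** For $j\in[m']$, let $\lambda_j=\sum_{x\notin S,\,h'(x)=j}(p''_x+q''_x)$. Its mean is at most $2\theta\Lambda$, and its summands are $O(\theta)$. By (2), $\lambda_j\lesssim\theta\Lambda$ for all $j$.

Given $h'$, the difference $\langle\bar p,\bar q\rangle-\langle p'',q''\rangle$ is the sum over $j$ of
$$\sum_{\substack{x\ne y\text{ outside }S\\h'(x)=h'(y)=j}}\xi(x)\xi(y)p''_xq''_y.$$
These variables are independent, centered and bounded by $\lambda_j^2$. Since $\sum_j\lambda_j\le2$, we have $\sum_j\lambda_j^4\lesssim(\theta\Lambda)^3$. Hoeffding's inequality and (4) give
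$$|\langle\bar p,\bar q\rangle-\langle p'',q''\rangle|\lesssim K^{-2}\sqrt{L/n}.\tag{7}$$
Fix such $h'$ and ξ.

A singleton block in $S$ has $P_\beta=0$. We claim that every other block β of table $A$ satisfies
$$|\beta|\lesssim\frac1{K\theta},\qquad\frac{\#\{i:\beta_i=\beta\}}{n_A-n_0}\lesssim\frac1K,\qquad\|P_\beta\bar q\|\lesssim K^{-2}.\tag{8}$$
For $\beta\subseteq S$, the first two bounds follow from property 2 of Lemma 3, from $w_x\ge\theta$, and from (6). For the third, Lemma 3, (6) and (4) give
$$\|P_\beta\bar q\|\le\|P_\beta\hat q\|+\Big(\sum_{x\in\beta}(q''_x-\hat q_x)^2\Big)^{1/2}\lesssim K^{-2}+\sqrt{\theta/K}\lesssim K^{-2}.$$
A light block has $|\beta|\le2/(K\theta\Lambda)$. So $\sum_{j\in\beta}\lambda_j\lesssim1/K$ and $\sum_{j\in\beta}\lambda_j^2\lesssim\theta\Lambda/K\le K^{-4}$, which again gives (8).

**Step 3. Linear functions of the sketch.** Let $\pi_\beta$ be the expected fraction of the round-2 reports of $A$ that name block β.

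**Lemma 4.** For each fixed $z\in\mathbb R^I$, with probability $1-2e^{-s}$,
$$|\langle\tilde p-\bar p,z\rangle|\lesssim\sqrt{\Big(K^{-4}\|z\|_\infty^2+\sum_\beta\pi_\beta\|P_\beta z\|^2\Big)\frac sn}+\Big(\|z\|_\infty+\max_\beta\|P_\beta z\|\Big)\frac sn.$$

*Proof.* Up to a deterministic shift, $(1-\gamma)\langle Z_i,z\rangle$ equals
$$Y_i=\langle a_{\beta_i'}-a_{\beta_i},z\rangle+s_i'\langle\sigma_i,P_{\beta_i'}z\rangle.$$
The first term is at most $2\|z\|_\infty$ in absolute value, and it vanishes unless the report is replaced. The block $\beta_i'$ is independent of $\sigma_i$. Khintchine's inequality $\mathbb E|\langle\sigma_i,y\rangle|^r\le r!\,\|y\|^r$ therefore gives
$$\mathbb E|Y_i|^r\le4^rr!\,\big(\gamma\|z\|_\infty^r+\mathbb E\|P_{\beta_i'}z\|^r\big).$$
Apply (2) to the $n_A-n_0\ge n/2$ independent variables $Y_i$. ∎

Take $z=e_j$. At most one block has $P_\beta e_j\ne0$, and that block has $\pi_\beta\lesssim1/K+1/N\lesssim1/K$ by (8). A union bound gives
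$$\|\tilde p-\bar p\|_\infty,\ \|\tilde q-\bar q\|_\infty\lesssim\sqrt{\Lambda/(Kn)}+\Lambda/n\lesssim\theta.\tag{9}$$

**Step 4. Error bound.**

**Theorem 3.** BlockSketch has error $O(e^{-2\epsilon/5}\sqrt{L/n})$ with probability $1-O(\delta)$.

*Proof.* Write
$$\langle\tilde p,\tilde q\rangle-\langle\bar p,\bar q\rangle=\langle\tilde p-\bar p,\tilde q\rangle+\langle\bar p,\tilde q-\bar q\rangle.$$
The two sketches are independent. Condition on a $\tilde q$ satisfying (9). Then $\|\tilde q\|_\infty\lesssim1$, and by (8) every block of $A$ has
$$\|P_\beta\tilde q\|\lesssim K^{-2}+\theta/\sqrt{K\theta}\lesssim K^{-2}.$$
Lemma 4 with $z=\tilde q$ and $s=L$ bounds the first term by $O(K^{-2}\sqrt{L/n}+L/n)$. This is $O(K^{-2}\sqrt{L/n})$, since $n\ge K^4L$. The same lemma for table $B$, with $z=\bar p$, bounds the second term. Together with (7),
$$|\langle\tilde p,\tilde q\rangle-\langle p'',q''\rangle|\lesssim K^{-2}\sqrt{L/n}.$$

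Three terms of $\hat J$ involve a pilot. Since $\hat p$ is supported on $S$, we have $\langle\hat p,\bar q\rangle=\langle\hat p,q''\rangle$. By (5) and (9),
$$|\langle\hat p,\tilde q\rangle-\langle p',q''\rangle|\le\|\tilde q-\bar q\|_\infty+\|p'-\hat p\|_\infty\lesssim\theta.$$
The symmetric term obeys the same bound, and $|\langle\hat p,\hat q\rangle-\langle p',q'\rangle|\le6\theta$. Each of these terms has weight at most $n_0/n$ in $\hat J/(n_An_B)$, and $\theta n_0/n\lesssim K^{-2}/\sqrt n$.

Since $n_Ap=n_0p'+(n_A-n_0)p''$, and likewise for $q$, we conclude that $|\hat J/(n_An_B)-\langle p,q\rangle|\lesssim K^{-2}\sqrt{L/n}$. By Lemma 1, the first hash adds at most $1/n\le K^{-2}/\sqrt n$. ∎

## VI. Lower bounds

Assume $n_A=n$. We draw the tables at random, so a failure probability above δ implies the same for some fixed tables. The server's coins are counted as public randomness.

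### A. Hidden signs

**Lemma 5.** Let $W$ be a random variable that determines $\hat J$. Suppose that, with probability at least $1/8$, the law of $J$ given $W$ is that of $a_0+\sum_{i=1}^Na_is_i$, where the $s_i$ are independent uniform signs, $N\ge L$, and $\sqrt N\min_{i\ge1}|a_i|\ge r$. Then $\Pr[|\hat J-J|\ge cr\sqrt L]>\delta$ for an absolute constant $c>0$.

*Proof.* Let $k$ be the largest integer with $(3/32)^k>8\delta$. As $\delta\le1/100$, we have $1\le k\le L$ and $k\gtrsim L$. Split the $N$ terms into $k$ groups, each of size at least $N/(2k)$.

A group sum $G$ is symmetric, with $\mathbb EG^2\ge r^2/(2k)$ and $\mathbb EG^4\le3(\mathbb EG^2)^2$. By the Paley–Zygmund inequality, $G\ge r/\sqrt{8k}$ with probability at least $3/32$. So $J-a_0\ge r\sqrt{k/8}$ has conditional probability greater than $8\delta$, and so does $a_0-J\ge r\sqrt{k/8}$. Use the event on the opposite side of $a_0$ from $\hat J$. ∎

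In both applications, $N$ is binomial with mean at least $2L>8$ when $C_0$ is large. By Chebyshev's inequality, $N$ is then at least half its mean with probability at least $1/2$.

### B. Any number of rounds

**Theorem 4.** If $n\ge C_0Le^\epsilon/K_2$, every ε-LDP protocol has, on some tables, error $\Omega(\sqrt{K_2L/(e^\epsilon n)})$ with probability greater than δ. This holds even if $B$ is public.

*Proof.* Let $K=\min\{d-1,\lfloor e^{\epsilon/5}\rfloor\}\ge K_2/2$, and let $\Delta=\lfloor n_B/(4K^2)\rfloor\ge n_B/(8K^2)$. Fix $B$ with $f_B(j)=j\Delta$ for $j\in[K]$, and give its other rows the value $0$. Then $f_B(0)-f_B(j)\ge n_B/2$ for every $j\in[K]$.

Independently, give each user of $A$ the value $0$ with probability $1/2$, and otherwise a uniform value in $[K]$. By (1), these values remain independent given the transcript and the public randomness. Their posterior laws $\mu_i$ satisfy
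$$\mu_i(0)\ge Ke^{-\epsilon}\mu_i(j)\qquad(j\in[K]).\tag{10}$$

Call user $i$ *light* if $\mu_i([K])\ge1/4$. Since $\mathbb E\mu_i([K])=1/2$, the expected fraction of light users is at least $1/3$. So with probability at least $1/4$ there are at least $n/9$ of them.

For each light user we find disjoint sets $U_i,V_i$, each of posterior mass at least τ, such that $|f_B(u)-f_B(v)|\ge\Gamma$ for all $u\in U_i$ and $v\in V_i$.

- *Type 1: some $j\in[K]$ has $\mu_i(j)\ge1/16$.* Take the sets $\{0\}$ and $\{j\}$. By (10), we may use $\tau=Ke^{-\epsilon}/16$ and $\Gamma=n_B/2$.
- *Type 2: there is no such $j$.* Take the shortest initial segment of $[K]$ with mass at least $1/16$, and its complement in $[K]$. The segment has mass below $1/8$, so we may use $\tau=1/16$ and $\Gamma=\Delta$.

Since $K^5\le e^\epsilon$, both types have $\Gamma\sqrt\tau\gtrsim n_B\sqrt{Ke^{-\epsilon}}$. At least $n/18$ users share one type.

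Generate the value of each of these users from $\mu_i$ as follows. With probability $2\tau$ the user is *active*: draw $u_i\sim\mu_i(\cdot\mid U_i)$ and $v_i\sim\mu_i(\cdot\mid V_i)$, and choose between them by a uniform sign. Otherwise, draw from the normalized remainder of $\mu_i$.

Let $W$ contain the public randomness, the transcript, the active set, the pairs $(u_i,v_i)$, and the values of all other users. Given $W$, the sum $J=\sum_if_B(x_i)$ has the form in Lemma 5, with $|a_i|\ge\Gamma/2$. With overall probability at least $1/8$, the number of active users is at least $n\tau/18\ge L$. Lemma 5 with $r\gtrsim n_B\sqrt{nKe^{-\epsilon}}$ finishes the proof. ∎

### C. One round

**Theorem 5.** If $n\ge C_0Le^\epsilon/K_1$, every one-round ε-LDP protocol has, on some tables, error $\Omega(\sqrt{K_1L/(e^\epsilon n)})$ with probability greater than δ.

*Proof.* Restrict to $g=\lceil K_1\rceil$ values, and put $\tau=ge^{-\epsilon}/8\le1/(2g)$. Draw $y\in[g]$ uniformly, and give every row of $B$ the value $y$. Independently, each user of $A$ holds $y$ with probability $1/2$, and otherwise a uniform different value.

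Fix the public randomness and one user of $A$. Let $Q_x$ be the law of this user's report on input $x$, and let $\bar Q_y$ be the average of $Q_x$ over $x\ne y$. Put
$$\omega(y)=\sum_z\min\{Q_y(z),\bar Q_y(z)\}.$$
We claim that $\omega(y)\ge\tau$ for at least half of the values $y$.

Take any $Y\subseteq[g]$ with $|Y|\ge g/2$, fix a report $z$, and let $s=\sum_{y\in Y}Q_y(z)$.

- If some $y\in Y$ has $Q_y(z)\ge s/2$, then privacy gives $Q_x(z)\ge e^{-\epsilon}s/2$ for all $x$. The minima, summed over $Y$, are then at least $ge^{-\epsilon}s/4$.
- Otherwise $\bar Q_y(z)\ge s/(2g)\ge Q_y(z)/(2g)$ for all $y\in Y$. The minima then sum to at least $s/(2g)$.

In both cases the sum is at least $\tau s$. Summing over $z$ gives $\sum_{y\in Y}\omega(y)\ge\tau|Y|$. Hence the set $\{y:\omega(y)<\tau\}$ has fewer than $g/2$ elements, as claimed.

It follows that, with probability at least $1/4$ over $y$, at least $n/3$ users have $\omega(y)\ge\tau$. For each of them, $Q_y$ and $\bar Q_y$ dominate a common measure of mass τ. Call the user *active* if the report is drawn from this common part. This has probability τ, and the indicator $\mathbf 1\{x_i=y\}$ of an active user is uniform and independent of the report.

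Let $W$ contain the public randomness, $y$, all reports, the active set, and the values of all other users. Since $J=n_B\sum_i\mathbf 1\{x_i=y\}$, Lemma 5 applies with $N\ge n\tau/6$ and $|a_i|=n_B/2$. ∎

### D. Small budgets

Theorems 4 and 5 give the lower bounds of Theorem 1 when $c_\epsilon<8$. The remaining case is a standard counting bound, included for completeness.

**Lemma 6.** Let $c_\epsilon\ge8$, $n\ge32L$ and $\alpha=\min\{1/4,c_\epsilon\sqrt{L/(32n)}\}$. No ε-LDP protocol has error below $\alpha/2$ with probability $1-\delta$ on all tables.

*Proof.* Give every row of $B$ the value $1$, and let the values of $A$ be i.i.d. bits with mean $1/2+\alpha$ or $1/2-\alpha$. Test between these cases by comparing $\hat J/(n_An_B)$ with $1/2$. If the protocol were that accurate, Hoeffding's inequality would bound the sum of the two error probabilities by $2\delta+2e^{-n\alpha^2/2}\le4\delta$.

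The transcript can be simulated from one $\mathrm{RR}_2$ report per user [23]. Indeed, each factor in (1) is a nonnegative combination of the two $\mathrm{RR}_2$ likelihoods. The resulting coefficients sum to one over transcripts, because the matrix of $\mathrm{RR}_2^{\otimes n}$ is stochastic and invertible.

These reports have mean $1/2\pm\alpha/c_\epsilon$, so the Kullback–Leibler divergence between the two cases is at most $16n\alpha^2/c_\epsilon^2\le L/2$. By the Bretagnolle–Huber inequality [24], the two error probabilities sum to at least $\frac12e^{-L/2}\ge5\delta$. This is a contradiction. ∎

This completes the proof of Theorem 1.

## VII. Extension to multi-way joins

Fix a natural join of $T$ distinct tables, each sharing an attribute with another. Every user holds one row. Let $n$ be the smallest table size, and normalize errors by the product of all table sizes. Implicit constants in this section may depend on the query.

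**Theorem 6.** Suppose that $n\ge C_0Le^{\epsilon/2}$ and that every attribute has at least $e^{\epsilon/2}$ values. Then the optimal one-round error is $\Theta(\rho(e^{\epsilon/2}))$, whether or not the query is cyclic.

*Proof.* For the lower bound, choose a join attribute of the smallest table and make all other attributes constant. The instances of Theorem 5 and Lemma 6 then apply, with every other table containing the chosen attribute in the role of $B$.

For the upper bound, drop attributes that occur in only one table, and merge attributes that occur in exactly the same tables. Define $t$ with $K_1=e^{\epsilon/2}$. We may assume $t\le1$. Hash each attribute independently into $m=\lceil1/(\delta t)\rceil$ values.

Let $p_i$ be the distribution of the hashed rows of table $i$, and put
$$\mathcal J(v)=\sum_x\prod_iv_i(x|_i),$$
where $x$ ranges over assignments to all hashed attributes and $x|_i$ is its restriction to table $i$. As in Lemma 1, $\mathcal J(p)$ is within $t$ of the normalized join size with probability $1-\delta$.

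Each user treats the hashed row as one symbol and reports it as in Section IV, with random $\phi_i$. This gives sketches $\tilde p_i$, and vectors $u_i$ that satisfy (3) and are independent given the hashes. Let $M$ be the total number of counters, and put $\theta=t\ln(M/\delta)/L\lesssim t\ln(e/t)$. Define
$$a_i=(\tilde p_i-\theta)_+,\qquad r_i=(\tilde p_i-t)_+-a_i\ge0.$$
The normalized estimate is
$$\hat{\mathcal J}=\sum_{U\subseteq[T],\,|U|\le2}\mathcal J(r_U,a_{-U}),$$
where the tables in $U$ use $r_i$ and the others use $a_i$. By Lemma 2, with probability $1-2\delta$ we have $0\le p_i-a_i\le2\theta$ for all $i$. We bound the error on this event.

*From above.* We have $r_i\le(p_i-a_i)+u_i$. Expanding by multilinearity and adding nonnegative terms gives
$$\hat{\mathcal J}\le\mathcal J(p)+R,\qquad R=\sum_{1\le|U|\le2}\mathcal J(u_U,p_{-U}).$$
For these sets $U$, at most $|U|-1$ attributes occur only within $U$. Hence $\mathcal J(\mathbf 1_U,p_{-U})\le m^{|U|-1}$. By (3), $\mathbb ER\lesssim\delta t$, so $R\lesssim t$ with probability $1-\delta$.

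*From below.* Put $p_i^-=\min\{p_i,(\tilde p_i-t)_+\}$ and $r_i'=p_i^--a_i$, so that $0\le r_i'\le r_i$. Then
$$\hat{\mathcal J}\ge\mathcal J(p^-)-\sum_{|U|\ge3}\mathcal J(r'_U,a_{-U}).$$
Replacing one factor at a time and using (3) gives $\mathcal J(p^-)\ge\mathcal J(p)-2Tt-R$.

When every attribute occurs in at least two tables, Friedgut's inequality [25] states that $\mathcal J(v)\le\prod_i\|v_i\|$ for nonnegative $v_i$. Here $\|a_i\|\le1$ and $\|r_i'\|^2\le\min\{1,2\theta\}$. So each subtracted term is at most $(2\theta)^{3/2}\lesssim t$. ∎

## VIII. Conclusion

The optimal error of locally private join size estimation is governed by $\min\{d,e^{\epsilon/2}\}$ in one round and by $\min\{d,e^{\epsilon/5}\}$ with interaction. A second round therefore brings a provable gain, and no later round adds to it. The results are worst-case rates: we have not optimized the constants or the power of Λ, and we report no experiments. The interactive rate remains open for $n<C_0e^\epsilon\Lambda^{12}$ and for joins of three or more tables.
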